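\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\LN}{{\mathbb L}_N}
\newcommand{\HN}{{\mathbb H}_N}
\newcommand{\bbD}{{\mathbb D}}
\newcommand{\bbI}{{\mathbb I}}
\newcommand{\Ps}{{\mathcal P}_s}
\newcommand{\calC}{{\mathcal C}}
\newcommand{\calD}{{\mathcal D}}
\newcommand{\calH}{{\mathcal H}}
\newcommand{\calO}{{\mathcal O}}
\newcommand{\bv}{{\mathbf v}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ddt}{\frac{\mathrm d}{\mathrm dt}}
\newcommand{\Real}{\operatorname{Re}}

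\begin{document}

\title[Chebyshev collocation for scalar transport]{Chebyshev collocation for scalar transport on an interval is algebraically stable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass{65M70, 65M12, 65L20}
\keywords{Collocation, aliasing, algebraic stability, Loewner matrix, numerical range, Runge-Kutta methods, CFL condition}

\begin{abstract}
We prove that Chebyshev and Legendre collocation of $y_t=a(x)y_x$ at the Gauss-Lobatto points is algebraically stable, with no de-aliasing, filtering or splitting. The speed is Lipschitz, is $C^3$ near the outflow boundaries, and may change sign in an arbitrary way. On a general Jacobi-Gauss-Lobatto grid, this stability holds if and only if the Jacobi exponent at each inflow boundary is non-positive. On these stable grids we find, up to borderline cases, the exact CFL condition for explicit Runge-Kutta methods which satisfy the imaginary interval condition, with $\Delta t$ proportional to $N^{-2}$. We also prove spectral convergence of the semi-discrete method for smooth solutions of scalar conservation laws.
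\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction --- collocation with a variable speed}

Polynomial collocation is the usual way to reach spectral accuracy on a bounded interval. One interpolates, differentiates the interpolant, multiplies pointwise by the coefficients, and passes the resulting large system of ODEs to a Runge-Kutta (RK) method. The pointwise product causes aliasing, which destroys the usual energy estimate.

We consider the transport equation with a real Lipschitz speed,
\be\label{eq:pde}
y_t=a(x)y_x,\qquad -1\leq x\leq 1 .
\ee
An end $\xi=\pm1$ is an \emph{inflow} end if $\xi a(\xi)>0$, an \emph{outflow} end if $\xi a(\xi)<0$, and a \emph{characteristic} end if $a(\xi)=0$.

Fix $\alpha,\beta>-1$, and let $-1=x_0<x_1<\dots<x_N=1$ be the Gauss-Lobatto points of the weight $(1-x)^\alpha(1+x)^\beta$. The interior points are the zeros of the Jacobi polynomial $P_{N-1}^{(\alpha+1,\beta+1)}$. We denote the exponents at the two ends by $\gamma_1:=\alpha$ and $\gamma_{-1}:=\beta$. The canonical examples are the Legendre grid, $\alpha=\beta=0$, and the Chebyshev grid $x_j=-\cos(j\pi/N)$, for which $\alpha=\beta=-\frac12$. The collocation method computes a polynomial $u(\cdot,t)$ of degree $\leq N$ from
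\be\label{eq:scheme}
\left\{\begin{aligned}
u(x_j,t)&=0 &&\text{if $x_j$ is an inflow end},\\
u_t(x_j,t)&=a(x_j)u_x(x_j,t) &&\text{at all other nodes}.
\end{aligned}\right.
\ee
We measure it in the norm
\[
\|u\|_N^2:=\sum_{j=0}^N\frac{|u(x_j)|^2}{\ell'(x_j)^2},\qquad \ell(x):=\prod_{j=0}^N(x-x_j).
\]
Up to normalization, this is the Lobatto quadrature norm on the Legendre grid, and it is uniformly equivalent to that norm on the Chebyshev grid.

\smallskip\noindent
{\bf Algebraic stability}. Following Gottlieb and Orszag \cite{GO1977}, we call \eqref{eq:scheme} \emph{algebraically stable} if there are constants $K,q,\eta$, independent of $N$ and $t$, such that
\be\label{eq:algebraic}
\|u(t)\|_N\leq KN^qe^{\eta t}\|u(0)\|_N,\qquad t\geq0 .
\ee
The truncation error of a smooth solution is smaller than any power of $1/N$, so \eqref{eq:algebraic} yields spectral convergence. The difficulty lies in the rate $\eta$: the matrix of \eqref{eq:scheme} has norm of order $N^2$, and the immediate bound is $e^{KN^2t}$.

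\subsection{Speeds of one sign}
The classical theory combines Gauss quadrature with the weight $1/a$, which Kreiss and Oliger \cite{KO1972} used for the Fourier method. Gottlieb \cite{Got1981} treated Chebyshev grids without a node at the outflow end. Gottlieb and Tadmor \cite{GT1991} treated Jacobi-Gauss grids with positive speed, and obtained a CFL condition $\Delta t\lesssim N^{-2}$ for explicit methods of order up to three. The Chebyshev-Lobatto grid is harder. Already for constant speed, Gottlieb and Turkel \cite{GTu1985} use a special energy which involves the highest Chebyshev coefficients. The location of the eigenvalues for constant speed is governed by polynomials of the kind studied in \cite{Dub1987,CW2008}.

\subsection{Speeds which change sign}
When $a$ changes sign, the weight $1/a$ no longer defines a norm. One can recover an energy estimate by changing the scheme, for example to a skew-symmetric form \cite{CQ1982}. For the unmodified schemes, Gottlieb, Orszag and Turkel \cite{GOT1981} proved stability for a special class of speeds and reported experiments which suggest a more general result. Goodman, Hou and Tadmor \cite{GHT1994} analyzed the Fourier method for prototypes such as $a(x)=\sin x$. They found an amplification of exact order $N$, which indicates that \eqref{eq:algebraic} is the appropriate notion. The study of aliasing in Gauss-Lobatto elements in \cite{Man2018} is restricted to speeds of one sign.

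\subsection{Time discretization}
Tadmor \cite{Tad2023} proved that RK methods which satisfy the imaginary interval condition are stable for arbitrarily large systems $\dot\bv=\LN\bv$, under a CFL condition on the weighted numerical radius. The input of his theorem is a symmetrizer, $\HN\LN+\LN^\top\HN\leq2\eta\HN$. His examples include the Fourier method with $a(x)=\sin x$, and a difference scheme with a boundary. For \eqref{eq:scheme}, where aliasing, changes of sign and boundaries occur together, we know of no general symmetrizer in the literature.

\smallskip\noindent
{\bf The stability question for collocation}. This leaves the following question.
\begin{quote}
Is the collocation method \eqref{eq:scheme} algebraically stable for a general variable speed, and for which time steps does an RK method preserve this stability?
\end{quote}
We answer it for Lipschitz speeds which are $C^3$ near the outflow ends, with no assumption on their zeros. If
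\be\label{eq:inflow}
\gamma_\xi\leq0\quad\text{at every inflow end }\xi,
\ee
as is always the case for the Chebyshev and Legendre grids, then \eqref{eq:algebraic} holds with
\be\label{eq:q}
q=\tfrac32\ \text{ if } a(-1)a(1)\neq0,\qquad q=\tfrac52\ \text{ otherwise}.
\ee
This is theorem \ref{thm:main}. If \eqref{eq:inflow} fails, then some solutions grow like $e^{cN^2t}$ (theorem \ref{thm:converse}).

Under \eqref{eq:inflow}, theorem \ref{thm:RK} treats explicit RK methods which satisfy the imaginary interval condition, with $\Delta t=\tau N^{-2}$. It identifies the stable values of $\tau$ up to borderline cases, and they depend on $a$ only through its values at the inflow ends. Theorem \ref{thm:nonlinear} gives spectral convergence of the semi-discrete method for $C^\infty$ solutions of scalar conservation laws, again under \eqref{eq:inflow}. We do not claim that the exponents \eqref{eq:q} are optimal, and we do not treat systems or several dimensions.

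The proof has two parts. In section \ref{sec:loewner} we identify the aliasing term of a weighted energy with the Loewner matrix of the weight. Loewner's positivity \cite{Loe1934} then gives this term the right sign, for a rational weight whose zeros and poles follow the sign of $a$. This settles the Legendre grid. On the Chebyshev grid, each outflow end leaves one square of the wrong sign. In section \ref{sec:outflow} we control it by a second identity, which expresses that the \emph{square} of the collocation residual has double zeros at the nodes.

\section{Loewner matrices and stability of Legendre collocation}\label{sec:loewner}

Throughout, $K$ and $c$ denote positive constants which may depend on $a,\alpha,\beta$, but not on $N$ or on the parameter $\eps$ introduced below. The same holds for the constants in $\calO(\cdot)$. We may assume that $N$ is large, since finitely many values of $N$ are absorbed into the constants. Vectors are real unless stated otherwise. Inequalities between real quadratic forms extend to the corresponding Hermitian forms.

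\subsection{Barycentric coordinates}
Put $a_j:=a(x_j)$ and $v_j:=u(x_j)/\ell'(x_j)$. Then $\|u\|_N$ is the Euclidean norm $|\bv|$, and
\[
F(x):=\frac{u(x)}{\ell(x)}=\sum_{j=0}^N\frac{v_j}{x-x_j}.
\]
Differentiating $u=\ell F$ shows that $u\mapsto u_x$ is represented in these coordinates by the matrix
\[
\bbD_{jk}=\frac1{x_j-x_k}\quad(j\neq k),\qquad \bbD_{jj}=d_j:=\frac{\ell''(x_j)}{2\ell'(x_j)}=\sum_{k\neq j}\frac1{x_j-x_k}.
\]
Let $\mathring\bbD$ be $\bbD$ with the rows of the inflow ends replaced by zeros. Then \eqref{eq:scheme} reads
\be\label{eq:ode}
\dot\bv=\LN\bv,\qquad \LN:=A\mathring\bbD,\quad A:=\operatorname{diag}(a_j),
\ee
on the space of vectors which vanish at the inflow ends.

The polynomial $J=P_{N-1}^{(\alpha+1,\beta+1)}$ satisfies Jacobi's equation,
\be\label{eq:jacobi}
J''+\Big(\frac{\alpha+2}{x-1}+\frac{\beta+2}{x+1}\Big)J'=\frac{(N-1)(N+\alpha+\beta+2)}{x^2-1}\,J .
\ee
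Since $\ell$ is a multiple of $(x^2-1)J$, we find
\be\label{eq:dj}
2d_j=\frac{\alpha}{1-x_j}-\frac{\beta}{1+x_j}\quad(0<j<N),\qquad d_0<0<d_N .
\ee
We also use the classical spacing of the nodes \cite[Ch.~8]{Sze1975}, \cite{MT2010},
\be\label{eq:spacing}
x_j=-\cos\theta_j,\qquad \frac cN\leq\theta_{j+1}-\theta_j\leq\frac KN\quad(0\leq j<N).
\ee
With $n_j:=1+\min\{j,N-j\}$, it gives $|x_j-x_k|\geq c\,n_j|j-k|N^{-2}$ and $|d_j|\leq KN^2n_j^{-2}$. Hence, with $\|\cdot\|_{\rm F}$ denoting the Frobenius norm,
\be\label{eq:rows}
\Big(\sum_k\bbD_{jk}^2\Big)^{1/2}\leq\frac{KN^2}{n_j},\qquad \|\bbD\|\leq\|\bbD\|_{\rm F}\leq KN^2 .
\ee

\subsection{Aliasing as a Loewner form}
We write $g[\cdot,\dots,\cdot]$ for divided differences. The \emph{Loewner form} of a function $g$ is
\[
\Lambda_g(\bv):=\sum_{j,k}g[x_j,x_k]\,v_jv_k,\qquad g[x_j,x_j]=g'(x_j).
\]
The off-diagonal part of $\bbD$ is skew-symmetric, and therefore
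\be\label{eq:identity}
2\sum_jg(x_j)v_j(\bbD\bv)_j=\Lambda_g(\bv)+\sum_j\big(2d_jg(x_j)-g'(x_j)\big)v_j^2 .
\ee
The last sum corresponds to integration by parts, and $\Lambda_g$ is the aliasing term. It vanishes for constant $g$, and for a real $p$ off the grid it has a sign,
\be\label{eq:sign}
g(x)=\frac1{x-p}\quad\leadsto\quad\Lambda_g(\bv)=-F(p)^2 .
\ee
We therefore look for a positive combination of such fractions which has the sign of $a$ on the grid. Call an interval $[x_j,x_{j+1}]$ a \emph{cell}, and let $L>0$ be a Lipschitz constant of $a$. By \eqref{eq:spacing} we can choose
\[
\delta=cN^{-1}\ \text{ if } a(-1)a(1)\neq0,\qquad\delta=cN^{-2}\ \text{ otherwise},
\]
so that every cell containing a point where $|a|\leq L\delta$ has length at least $\delta$.

\begin{lemma}[{\bf A rational weight}]\label{lem:weight}
Let $a$ be Lipschitz. There is a function
\be\label{eq:W}
W(x)=\sigma+\sum_i\frac{\mu_i}{x-p_i},\qquad\sigma=\pm1,\quad\mu_i>0,\quad\sum_i\mu_i\leq5,
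\ee
with real poles off the grid, and there are numbers $h_j$, such that
\be\label{eq:h}
W(x_j)=h_ja_j,\qquad c\leq h_j\leq K\delta^{-2},\qquad|W'(x_j)|\leq Kh_j,\qquad h_ja_j^2\leq K .
\ee
Moreover, there is $\varrho\in(0,\frac14)$, independent of $N$, such that at each end with $a(\xi)\neq0$,
\be\label{eq:ends}
|p_i-\xi|\geq3\varrho\ \text{ for all } i,\qquad c\leq W(x)/a(\xi)\leq K\ \text{ for } |x-\xi|\leq2\varrho .
\ee
\end{lemma}

\begin{proof}
We prescribe the sign of $W$ along the real line. Every change from $-$ to $+$ is marked as a pole, and every change from $+$ to $-$ as a zero.

Call a node \emph{slow} if $|a_j|\leq L\delta$, and \emph{fast} otherwise. On both sides of a fast node we prescribe the sign of $a_j$. Around a slow node we prescribe the signs $-,+,-,+$, separated by
\[
\text{a pole at } x_j-\frac\delta4,\qquad\text{a zero at } x_j+\frac{a_j}{8L},\qquad\text{a pole at } x_j+\frac\delta4 .
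\]
If the signs which enter a cell from its two nodes disagree, we mark its midpoint. Such a cell contains a slow node or a zero of $a$, so its length is at least $\delta$. Let $\sigma$ be the sign at $-\infty$. If the sign at $+\infty$ differs from $\sigma$, we also mark the point $3$.

We obtain equally many zeros $s_i$ and poles $p_i$, which interlace in $[-2,3]$. The function
\[
W(x):=\sigma\prod_i\frac{x-s_i}{x-p_i}
\]
has the prescribed signs. In particular, $W(x_j)$ has the sign of $a_j$ and vanishes if $a_j=0$. The residues of $W$ are positive and those of $1/W$ are negative. In both cases their sum has modulus $|\sum_i(p_i-s_i)|\leq5$, by interlacing. This proves \eqref{eq:W}.

Let $r(x)$ be the smaller of $1$ and the distance from $x$ to the marked points. Then
\be\label{eq:Wbounds}
\frac{r(x)}6\leq|W(x)|\leq\frac6{r(x)},\qquad\Big|\frac{W'(x)}{W(x)}\Big|\leq\frac2{r(x)} .
\ee
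The first two bounds follow from the partial fractions of $1/W$ and $W$. For the third, the marked points on either side of $x$ contribute to $W'/W$ an alternating sum with terms of decreasing size.

We claim that $|a_j|\leq Kr(x_j)$. At a slow node, $|a_j|=8Lr(x_j)$. Let $x_j$ be fast and let $m$ be a marked point. If $m$ belongs to a slow node $x_k$, then $|x_j-x_k|\geq\delta$, and
\[
|a_j|\leq L\delta+L|x_j-x_k|\leq\tfrac83L|x_j-m| .
\]
If $m$ is the midpoint of a cell of length $l$, then $|x_j-m|\geq l/2\geq\delta/2$, and
\[
|a_j|\leq L\delta+L\big(|x_j-m|+l/2\big)\leq4L|x_j-m| .
\]
Since $a$ is bounded, the claim follows.

If $a_j\neq0$, put $h_j:=W(x_j)/a_j$. The claim and \eqref{eq:Wbounds} give $h_j\geq c$, $|W'(x_j)|\leq Kh_j$ and $h_ja_j^2\leq K$. If $a_j=0$, put $h_j:=|W'(x_j)|/(8L)$. The same three bounds hold, since $|W'(x_j)|\geq\frac16$ by \eqref{eq:Wbounds}. At a fast node, $h_j\leq Ka_j^{-2}\leq K\delta^{-2}$. At a slow node, the mean value theorem gives $h_j=|W'(x)|/(8L)$ for some $x$ at distance $\geq\delta/8$ from the poles, so $h_j\leq K\delta^{-2}$ by \eqref{eq:W}. Finally, \eqref{eq:ends} follows from $r(\xi)\geq c|a(\xi)|$ and \eqref{eq:Wbounds}.
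\end{proof}

By \eqref{eq:sign}, aliasing is dissipative for this weight:
\[
\Lambda_W(\bv)=-\calD(\bv),\qquad\calD(\bv):=\sum_i\mu_iF(p_i)^2\geq0 .
\]

\begin{theorem}[{\bf Stability of Legendre collocation}]\label{thm:legendre}
Let $\alpha=\beta=0$ and let $a$ be Lipschitz. Then \eqref{eq:algebraic} holds with $q=1$ if $a(-1)a(1)\neq0$, and with $q=2$ otherwise.
\end{theorem}

\begin{proof}
By \eqref{eq:dj}, $d_ja_j\leq0$ at every node which is not an inflow end. Thus \eqref{eq:identity} with $g=W$ gives
\[
\ddt\sum_jh_jv_j^2\leq-\calD(\bv)+\sum_j|W'(x_j)|v_j^2\leq K\sum_jh_jv_j^2,
\]
and $c\leq h_j\leq K\delta^{-2}$.
\end{proof}

\section{The outflow boundary}\label{sec:outflow}

On the Chebyshev grid, $d_ja_j$ is positive and of order $N^2$ next to an outflow end, so the last proof fails. In this section we assume \eqref{eq:inflow}, and that $a$ is Lipschitz and is $C^3$ near the outflow ends. We extend $1/a$ beyond each outflow end $\xi$ by its cubic Taylor polynomial, and call the result $b$. After decreasing $\varrho$, the function $b$ is $C^3$ and bounded away from zero for $|x-\xi|\leq2\varrho$. At the nodes of this interval, $h_j\leq K$ by \eqref{eq:ends}.

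\subsection{A weight which vanishes at outflow}
Let $0<\eps\leq\varrho$. With products and sums taken over the outflow ends, define
\[
z_\xi:=(1+\eps)\xi,\qquad\varphi_\xi(x):=\frac{x-\xi}{x-z_\xi},\qquad\varphi:=\prod_\xi\varphi_\xi,
\]
and the two quadratic forms
\[
E(\bv):=\sum_j\varphi(x_j)h_jv_j^2,\qquad B(\bv):=\sum_\xi F(z_\xi)^2 .
\]
For $|x-\xi|\geq2\varrho$ we have $\frac23\leq\varphi_\xi\leq2$ and $|\varphi_\xi'|\leq K$. In particular,
\be\label{eq:hE}
\sum_jh_jv_j^2\leq K\big(E+|\bv|^2\big).
\ee

\begin{proposition}[{\bf Weighted energy}]\label{prop:energy}
The solutions of \eqref{eq:ode} satisfy
\be\label{eq:energy}
\ddt E\leq\frac K\eps E-\frac c\eps|\bv|^2-c\,\calD+K\eps B .
\ee
\end{proposition}

\begin{proof}
The derivative of $E$ is the left side of \eqref{eq:identity} for $g=w:=\varphi W$. The function $w$ is bounded at infinity. It has residues $\mu_i\varphi(p_i)\geq c\mu_i$ at the $p_i$, and residues $\calO(\eps)$ at the $z_\xi$. By \eqref{eq:sign}, $\Lambda_w\leq-c\,\calD+K\eps B$. It remains to show that at every node other than an inflow end,
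\be\label{eq:diagonal}
2d_jw(x_j)-w'(x_j)\leq\frac1\eps\big(K\varphi(x_j)h_j-c\big).
\ee

Suppose first that $x_j$ is at distance $\geq2\varrho$ from the outflow ends. Then $d_ja_j\leq K$ by \eqref{eq:dj}: near an inflow end the singular term is non-positive by \eqref{eq:inflow}, and near a characteristic end $|a_j|\leq L|x_j-\xi|$. By \eqref{eq:h}, the left side of \eqref{eq:diagonal} is at most $K\varphi(x_j)h_j$. This suffices, since $\varphi(x_j)h_j\geq c$.

Now let $x_j$ be within $2\varrho$ of an outflow end, say $\xi=-1$. There $w=\varphi_{-1}W_1$, where $c\leq W_1\leq K$ and $|W_1'|\leq K$. Writing $\phi:=\varphi_{-1}(x_j)\in[0,1)$, we have for $j>0$
\[
-\frac{\beta\phi}{1+x_j}-\varphi_{-1}'(x_j)=\frac{(1-\phi)(\phi-1-\beta)}\eps\leq\frac{(2+\beta)\phi-(1+\beta)}\eps .
\]
The other terms in \eqref{eq:diagonal} are $\calO(\phi)$, and $1+\beta>0$, so \eqref{eq:diagonal} follows. For $j=0$ its left side equals $-W_1(-1)/\eps$.
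\end{proof}

\subsection{Loewner forms which are time derivatives}
It remains to control $B$. The Cauchy-Schwarz inequality loses a factor $N$ here, so we have to use the equation. We first record a class of forms which are time derivatives up to acceptable errors.

\begin{lemma}\label{lem:flux}
Let $-1$ be an outflow end, and put $z:=z_{-1}$. Suppose that
\be\label{eq:admissible}
g(x)=W(x)k(x)+\sum_i\frac{c_i\mu_i}{x-p_i},\qquad\|k\|_{C^1[-1,1]}\leq K,\quad|c_i|\leq K .
\ee
Then there is a quadratic form $S_g$, with $|S_g|\leq KE$, such that the solutions of \eqref{eq:ode} satisfy
\[
\Lambda_g=\ddt S_g+\calO\Big(\calD+\eps F(z)^2+\frac1\eps\big(E+|\bv|^2\big)\Big).
\]
\end{lemma}

\begin{proof}
Write $k=k(-1)+\kappa\varphi_{-1}+\widetilde k$, where the constant $\kappa=\calO(1)$ is chosen so that $\widetilde k(\pm1)=0$. By \eqref{eq:sign}, the Loewner forms of $W$, of $W\varphi_{-1}$ and of the sum in \eqref{eq:admissible} are all $\calO(\calD+\eps F(z)^2)$.

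The remaining function satisfies $|\widetilde k'|\leq K/\eps$, and hence $|d_j\widetilde k(x_j)|\leq K/\eps$ by \eqref{eq:dj}. Moreover, $|\widetilde k|\leq K\varphi_{-1}$ on $[-1,0]$ and $|\widetilde k|\leq K(1-x)$ on $[0,1]$, so $|\widetilde k|\leq K\varphi$. Put
\be\label{eq:Sg}
S_g:=\sum_j\widetilde k(x_j)h_jv_j^2 .
\ee
By \eqref{eq:identity} and \eqref{eq:h}, its derivative is $\Lambda_{W\widetilde k}+\calO(\eps^{-1}\sum_jh_jv_j^2)$. Now use \eqref{eq:hE}.
\end{proof}

\subsection{The square of the residual}
For a quadratic form $X$ we write
\[
X_*(\bv):=X(\bv)+N^{-2}X(\LN\bv),\qquad\text{in particular}\quad|\bv|_*^2=|\bv|^2+N^{-2}|\dot\bv|^2 .
\]
Since $\dot\bv$ also solves \eqref{eq:ode}, proposition \ref{prop:energy} and lemma \ref{lem:flux} apply to it as well.

\begin{proposition}[{\bf Control of the outflow term}]\label{prop:outflow}
There is $\eps_1>0$ such that for $N^{-3/5}\leq\eps\leq\eps_1$ there are quadratic forms $S,T$ with
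\[
|S|\leq K\big(E_*+|\bv|^2\big),\qquad0\leq T\leq K\eps^{-3}|\bv|^2,
\]
for which the solutions of \eqref{eq:ode} satisfy
\be\label{eq:outflow}
B_*\leq\ddt(S-T)+K\big(\calD_*+\eps^{-1}E_*+\eps^{-11/6}|\bv|_*^2\big).
\ee
\end{proposition}

The proof uses the following pairing. For a rational function $\Phi$ whose poles are nodes, put
\[
\langle g,\Phi\rangle:=\sum_j\operatorname*{Res}_{x=x_j}\,g(x)\Phi(x),
\]
where the residues are computed from the Taylor expansions of $g$. At a pole of order $m+1$ this requires only $m$ derivatives of $g$. The pairing of $g$ with a product of $m+1$ fractions $(x-x_j)^{-1}$, repetitions allowed, is the corresponding divided difference. Thus $\langle g,F^2\rangle=\Lambda_g(\bv)$.

We say that $\Phi$ has \emph{order $m$ and mass $M$} if it is a linear combination of such products, with coefficients whose moduli sum to at most $M$. In that case,
\be\label{eq:mass}
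|\langle g,\Phi\rangle|\leq M\max_{[-1,1]}|g^{(m)}| .
\ee
Finally, if $\Phi$ vanishes at infinity and $z\notin[-1,1]$, then the residue theorem gives
\be\label{eq:cauchy}
\Big\langle\frac g{x-z},\Phi\Big\rangle=\big\langle g[\,\cdot\,,z],\Phi\big\rangle-g(z)\Phi(z).
\ee

\begin{proof}[Proof of proposition \ref{prop:outflow}]
It suffices to estimate the contribution of each outflow end and add the results. By reflection we may take $\xi=-1$ and $z=-1-\eps$. Introduce
\[
\psi:=\frac{\ell'}\ell=\sum_j\frac1{x-x_j},\qquad G:=\frac{u_x}\ell=F'+\psi F,\qquad\dot F=\frac{u_t}\ell .
\]
The functions $F$ and $F'$ have mass $\sum_j|v_j|\leq\sqrt{N+1}\,|\bv|$, and $\psi$ has mass $N+1$.

\smallskip\noindent
\emph{Step 1. The identity.} Fix a smooth cutoff $\chi$, supported in $|x+1|<2\varrho$ and equal to $1$ for $|x+1|\leq\varrho$. By \eqref{eq:scheme}, the function $\chi\,(bu_t-u_x)^2$ has a double zero at every node, including $x_0=-1$. Hence $\chi\,(b\dot F-G)^2/(x-z)$ has zero residue at every node. Expanding the square and applying \eqref{eq:cauchy} to each term, we get
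\be\label{eq:square}
\big(b(z)\dot F(z)-G(z)\big)^2=\langle g_2,\dot F^2\rangle-2\langle g_1,\dot FG\rangle+\langle g_0,G^2\rangle,\qquad g_m(x):=(\chi b^m)[x,z].
\ee

\smallskip\noindent
\emph{Step 2. The first term.} It equals $\Lambda_{g_2}(\dot\bv)$. The function $k_2:=\chi b^2/W$ is bounded in $C^3$, by \eqref{eq:W} and \eqref{eq:ends}. The Leibniz rule for divided differences gives
\[
g_2(x)=W(x)k_2[x,z]+W[x,z]k_2(z),\qquad W[x,z]=-\sum_i\frac{\mu_i}{(z-p_i)(x-p_i)} .
\]
Since $|z-p_i|\geq2\varrho$, the function $g_2$ is of the form \eqref{eq:admissible}.

\smallskip\noindent
\emph{Step 3. The mixed term.} The large function $\psi$ cancels in $\dot FG-F\dot G$, so that
\[
2\dot FG=\ddt(FG)+\dot FF'-F\dot F' .
\]
Here $FG=FF'+\psi F^2$ has order $2$ and mass $KN^2|\bv|^2$, while $\dot FF'-F\dot F'$ has order $2$ and mass $KN|\bv||\dot\bv|$. Since $b$ is $C^3$, the function $g_1$ is bounded in $C^2$. By \eqref{eq:mass},
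\[
2\langle g_1,\dot FG\rangle=\ddt\langle g_1,FG\rangle+\calO\big(N^2|\bv|_*^2\big),\qquad|\langle g_1,FG\rangle|\leq KN^2|\bv|^2 .
\]

\smallskip\noindent
\emph{Step 4. The last term.} Put $\psi_0:=J'/J=\psi-\frac1{x-1}-\frac1{x+1}$. By \eqref{eq:jacobi},
\[
\psi_0^2=\frac{(N-1)(N+\alpha+\beta+2)}{x^2-1}-\Big(\frac{\alpha+2}{x-1}+\frac{\beta+2}{x+1}\Big)\psi_0-\psi_0' .
\]
It follows that $\psi^2-N^2/(x^2-1)$ has order $1$ and mass $KN$. Therefore
\be\label{eq:G2}
G^2=(F')^2+2\psi FF'+\psi^2F^2=\frac{N^2}{x^2-1}F^2+\Theta,
\ee
where $\Theta$ has order $3$ and mass $KN^2|\bv|^2$.

Let $\chi_0:=\chi/(x-1)$ and $g_3(x):=\chi_0[x,-1,z]$. Each derivative of $g_3$ is bounded uniformly in $\eps$, and
\[
g_0(x)=(x^2-1)g_3(x)+(x-1)\chi_0[-1,z]+\chi_0(z).
\]
Since $G^2$ decays like $x^{-4}$ at infinity, it pairs to zero with linear functions. Thus \eqref{eq:G2} and \eqref{eq:mass} give
\[
\langle g_0,G^2\rangle=N^2\Lambda_{g_3}(\bv)+\calO\big(N^2|\bv|^2\big).
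\]
With $k_3:=\chi_0/W$, the Leibniz rule reads
\[
g_3(x)=W(x)k_3[x,-1,z]+W[x,-1]k_3[-1,z]+W[x,-1,z]k_3(z).
\]
As in step 2, this is of the form \eqref{eq:admissible}.

\smallskip\noindent
\emph{Step 5. Conclusion.} Divide \eqref{eq:square} by $N^2$, and apply lemma \ref{lem:flux} to $\Lambda_{g_2}(\dot\bv)$ and $\Lambda_{g_3}(\bv)$. With $B_0:=F(z)^2+N^{-2}\dot F(z)^2$, we obtain
\be\label{eq:upper}
N^{-2}\big(b(z)\dot F(z)-G(z)\big)^2\leq\ddt S_0+K\Big(\calD_*+\eps B_0+\frac1\eps\big(E_*+|\bv|_*^2\big)\Big),
\ee
where
\be\label{eq:S0}
S_0:=N^{-2}S_{g_2}(\LN\bv)+S_{g_3}(\bv)-N^{-2}\langle g_1,FG\rangle,\qquad|S_0|\leq K\big(E_*+|\bv|^2\big).
\ee

Now we use the outflow condition: $b(z)\geq c$, whereas $\psi(z)\leq-N/3$. At the point $z$,
\[
(b\dot F-G)^2\geq\tfrac12\big(b\dot F+|\psi|F\big)^2-(F')^2=\tfrac12b^2\dot F^2+\tfrac12\psi^2F^2+\tfrac12b|\psi|\ddt F^2-(F')^2 .
\]
Hence the left side of \eqref{eq:upper} is at least
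\be\label{eq:T0}
cB_0+\ddt T_0-N^{-2}F'(z)^2,\qquad T_0:=\tfrac12N^{-2}b(z)|\psi(z)|F(z)^2 .
\ee
Since $|x_j-z|\geq\eps$, we have $0\leq T_0\leq K\eps^{-3}|\bv|^2$. By \eqref{eq:spacing} and $N^{-1}\leq\eps^{5/3}$,
\[
N^{-2}F'(z)^2\leq N^{-2}|\bv|^2\sum_j\big(\eps+cj^2N^{-2}\big)^{-4}\leq KN^{-1}\eps^{-7/2}|\bv|^2\leq K\eps^{-11/6}|\bv|^2 .
\]
For small $\eps$, the term $K\eps B_0$ in \eqref{eq:upper} is at most $cB_0/2$. This gives \eqref{eq:outflow}, where this end contributes $2S_0/c$ to $S$ and $2T_0/c$ to $T$.
\end{proof}

\section{Symmetrizers and stability of collocation methods}\label{sec:main}

\subsection{Stable grids}
We now combine the two estimates.

\begin{theorem}[{\bf Stability of collocation methods}]\label{thm:main}
Let $a$ be Lipschitz on $[-1,1]$ and $C^3$ near the outflow ends. Assume \eqref{eq:inflow}, and let $q$ be given by \eqref{eq:q}. Then there are a constant $\eta$, independent of $N$, and symmetrizers $\HN$ on the space of \eqref{eq:ode}, such that
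\be\label{eq:symmetrizer}
\HN\LN+\LN^\top\HN\leq2\eta\HN,\qquad cN^{-1}\,\bbI\leq\HN\leq KN^{2q-1}\,\bbI .
\ee
Consequently, $\|u(t)\|_N\leq KN^qe^{\eta t}\|u(0)\|_N$ for all $t\geq0$.
\end{theorem}

\begin{proof}
Apply \eqref{eq:energy} to $\bv$ and to $\dot\bv/N$, and add. Estimate the resulting term $K_0\eps B_*$ by \eqref{eq:outflow}, and put
\[
\calH_\eps:=E_*+K_0\eps(T-S).
\]
For small $\eps$, the new terms $K\eps\calD_*$ and $K\eps^{-5/6}|\bv|_*^2$ are absorbed by $-c\,\calD_*$ and $-c\eps^{-1}|\bv|_*^2$. We obtain
\be\label{eq:Hlower}
\ddt\calH_\eps\leq\frac K\eps E_*-\frac c\eps|\bv|_*^2,\qquad\calH_\eps\geq\tfrac12E_*+K_0\eps T-K\eps|\bv|^2 .
\ee
Use the second inequality to eliminate $E_*$ from the first. This produces a term $K|\bv|^2$, which is also absorbed. Thus there are $K_1,c_1,\eps_0>0$ such that, for $N^{-3/5}\leq\eps\leq\eps_0$,
\be\label{eq:H}
\ddt\calH_\eps\leq\frac{2K_1}\eps\calH_\eps-\frac{c_1}\eps|\bv|_*^2,\qquad\calH_\eps\geq-K_1\eps|\bv|^2 .
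\ee

We do not yet know that $\calH_\eps$ is positive. To prove this we first locate the spectrum, using the freedom in $\eps$. Let $\LN\bv=\lambda\bv$, with $\bv$ a complex unit vector. Then \eqref{eq:H} gives
\be\label{eq:eigen}
2\Big(\Real\lambda-\frac{K_1}\eps\Big)\calH_\eps(\bv)\leq-\frac{c_1}\eps\Big(1+\frac{|\lambda|^2}{N^2}\Big).
\ee
If $K_1/\eps_0\leq\Real\lambda\leq K_1N^{3/5}$, the choice $\eps=K_1/\Real\lambda$ makes the left side vanish, which is impossible. If $\Real\lambda>K_1N^{3/5}$, take $\eps=N^{-3/5}$. The left side of \eqref{eq:eigen} is then at least $-2K_1\eps|\lambda|$, and the right side is at most $-2c_1|\lambda|/(\eps N)$. This gives $c_1\leq K_1N^{-1/5}$, which is false for large $N$. Hence all eigenvalues satisfy $\Real\lambda<K_1/\eps_0$.

Now fix any $\eps\leq\eps_0$ independent of $N$, and put $\eta:=K_1/\eps$. For every solution, $e^{-\eta t}\bv(t)$ decays exponentially. Integration of \eqref{eq:H} yields
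\[
\calH_\eps(\bv(0))\geq\frac{c_1}\eps\int_0^\infty e^{-2\eta t}|\bv|_*^2\,\mathrm dt .
\]
On the other hand,
\[
|\bv(0)|^2=\int_0^\infty e^{-2\eta t}\big(2\eta|\bv|^2-2\bv\cdot\dot\bv\big)\mathrm dt\leq(2\eta+N)\int_0^\infty e^{-2\eta t}|\bv|_*^2\,\mathrm dt .
\]
Therefore $\calH_\eps\geq cN^{-1}|\bv|^2$. For the upper bound, \eqref{eq:h} and \eqref{eq:rows} give
\[
E(\bv)\leq K\delta^{-2}|\bv|^2,\qquad N^{-2}E(\LN\bv)\leq KN^{-2}|\bbD\bv|^2\leq KN^2|\bv|^2 .
\]
Since $\eps$ is now fixed, the bounds on $S$ and $T$ give $\calH_\eps\leq KN^{2q-1}|\bv|^2$. We take $\HN$ to be the matrix of $\calH_\eps$.
\end{proof}

\subsection{Necessity of the inflow condition}
The eigenvalues of size $N^2$ are determined by the inflow ends alone. Define
\be\label{eq:Sigma}
M_\gamma(\zeta):=\int_0^1x^\gamma e^{-\zeta x}\,\mathrm dx,\qquad
\Sigma:=\Big\{\frac{|a(\xi)|}{2\zeta}\ :\ \xi\text{ is an inflow end},\ M_{\gamma_\xi}(\zeta)=0\Big\}.
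\ee
The set $\Sigma$ is bounded and can accumulate only at $0$. For constant speed, asymptotics of this kind go back to Dubiner \cite{Dub1987}. We need the following version for variable speed, which is proved in the appendix.

\begin{lemma}[{\bf The large eigenvalues}]\label{lem:spectrum}
Let $a$ be Lipschitz and $\alpha,\beta>-1$. Every point of $\Sigma$ is a limit of eigenvalues of $N^{-2}\LN$ as $N\to\infty$. On every compact set disjoint from $\Sigma\cup\{0\}$, the resolvent of $N^{-2}\LN$ exists and is uniformly bounded for large $N$.
\end{lemma}

\begin{theorem}[{\bf Instability of the remaining grids}]\label{thm:converse}
Let $a$ be Lipschitz, and suppose that $\gamma_\xi>0$ at an inflow end. Then for all large $N$, the matrix $\LN$ has an eigenvalue with $\Real\lambda\geq cN^2$.
\end{theorem}

\begin{proof}
By lemma \ref{lem:spectrum}, it suffices to find a zero of $M_\gamma$ in the open right half-plane when $\gamma>0$. The standard expansion of the incomplete gamma function reads
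\[
\zeta^{\gamma+1}M_\gamma(\zeta)=\Gamma(\gamma+1)-\zeta^\gamma e^{-\zeta}\big(1+\calO(1/|\zeta|)\big),\qquad|\zeta|\to\infty,\quad|\arg\zeta|\leq\tfrac{3\pi}4 .
\]
Put $\zeta_m:=2\pi im+\gamma\log(2\pi im)-\log\Gamma(\gamma+1)$. At $\zeta=\zeta_m+z$, the right side tends to $\Gamma(\gamma+1)(1-e^{-z})$ as $m\to\infty$, locally uniformly in $z$. By Hurwitz's theorem, $M_\gamma$ has zeros $\zeta_m+o(1)$, and $\Real\zeta_m\to+\infty$.
\end{proof}

\section{Stability of Runge-Kutta collocation schemes}

Consider an explicit $s$-stage RK method with stability polynomial $\Ps(z)=1+z+\dotsb$. It satisfies the \emph{imaginary interval condition} if $|\Ps(iy)|\leq1$ for all small real $y$. We use the two results on which \cite{Tad2023} is based. Kreiss and Scherer \cite[Theorem 3.2]{KS1992} showed that for such a method there is $\calC_s>0$ with
\be\label{eq:semidisc}
|\Ps(z)|\leq1\qquad\text{for }\ \Real z\leq0,\quad|z|\leq\calC_s .
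\ee
Crouzeix and Palencia \cite{CP2017} showed that for every Hilbert space operator $Z$ and every polynomial $p$, the norm of $p(Z)$ is at most $1+\sqrt2$ times the supremum of $|p|$ on the numerical range of $Z$.\footnote{The constant has since been lowered to $2$; see \cite{LS2026}. Its value plays no role here.}

\begin{theorem}[{\bf The CFL condition}]\label{thm:RK}
Under the assumptions of theorem \ref{thm:main}, consider an explicit RK method which satisfies the imaginary interval condition, and the scheme
\[
\bv_{n+1}=\Ps(\Delta t\,\LN)\bv_n,\qquad\Delta t=\tau N^{-2},\quad\tau>0\text{ fixed}.
\]
\begin{itemize}
\item[(i)] If $|\Ps(\tau\lambda)|<1$ for all $\lambda\in\Sigma$, then
\[
|\bv_n|\leq KN^qe^{Kn\Delta t}|\bv_0|,\qquad n=0,1,2,\dots,
\]
with $K$ independent of $N$ and $n$. This condition holds for all small $\tau$, and for every $\tau$ if there is no inflow end.
\item[(ii)] If $|\Ps(\tau\lambda)|>1$ for some $\lambda\in\Sigma$, then for large $N$ the spectral radius of $\Ps(\Delta t\,\LN)$ is at least $1+c$.
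\end{itemize}
\end{theorem}

\begin{proof}
Part (ii) follows from lemma \ref{lem:spectrum}. For (i), put $Z:=\Delta t\,\LN$. Choose $\rho\in(0,\calC_s)$ so that the circle $|z|=\rho$ avoids $\tau\Sigma$. Only finitely many points of $\tau\Sigma$ lie outside this circle. Surround them by small disjoint circles on which $|\Ps|\leq1$. By \eqref{eq:rows} and lemma \ref{lem:spectrum}, for large $N$ all these circles together enclose the spectrum of $Z$, and the resolvent is uniformly bounded on them. Let $\Pi$ be the spectral projection for $|z|<\rho$. Cauchy's formula gives
\be\label{eq:split}
\|\Ps^n(Z)(\bbI-\Pi)\|\leq K,\qquad\|Z^k\Pi\|\leq K\rho^k\qquad(n,k\geq0).
\ee
On the range of $\Pi$ we introduce the Hilbert norm
\[
[\bv]^2:=\sum_{k=0}^\infty\calC_s^{-2k}\,(Z^k\bv)^*\HN(Z^k\bv).
\]
By \eqref{eq:symmetrizer} and \eqref{eq:split}, $cN^{-1}|\bv|^2\leq[\bv]^2\leq KN^{2q-1}|\bv|^2$. Shifting the sum gives $[Z\bv]\leq\calC_s[\bv]$. We also apply the first inequality of \eqref{eq:symmetrizer} to each $Z^k\bv$, and find that the numerical range of $Z$ in the new norm lies in
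\[
\{z:\ \Real z\leq\eta\Delta t,\ |z|\leq\calC_s\}.
\]
On this set $|\Ps|\leq1+K\Delta t$, by \eqref{eq:semidisc}. The Crouzeix-Palencia theorem gives
\[
[\Ps^n(Z)\Pi\bv]\leq(1+\sqrt2)e^{Kn\Delta t}[\Pi\bv],
\]
which together with \eqref{eq:split} proves the stability bound.

Finally, $\Sigma$ lies in the closed left half-plane, by theorem \ref{thm:main} and lemma \ref{lem:spectrum}. By the maximum principle, $|\Ps|<1$ in the interior of the semi-disc \eqref{eq:semidisc}, and the polynomial $|\Ps(iy)|^2-1$ has finitely many zeros. So the condition in (i) holds for small $\tau$.
\end{proof}

\begin{example}[{\bf Legendre and Chebyshev grids}]
On the Legendre grid, the zeros of $M_0$ are $2\pi im$ with $m\neq0$. Let $a_{\rm in}$ be the largest value of $|a|$ at an inflow end. For the classical RK4 method, $|{\mathcal P}_4(iy)|^2=1-y^6/72+y^8/576$. Hence the scheme is algebraically stable if
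\[
a_{\rm in}\,N^2\Delta t<8\sqrt2\,\pi,
\]
and is exponentially unstable if the reverse strict inequality holds. On the Chebyshev grid, $M_{-1/2}(\zeta)=\sqrt{\pi/\zeta}\,\operatorname{erf}\sqrt\zeta$, so the CFL condition is determined by the complex zeros of the error function. The interior values of $a$ affect only the constant $K$. We make no claim on its size; for the large transient growth of spectral methods, see \cite{RT1992}.
\end{example}

\section{Convergence for scalar conservation laws}

The symmetrizer is explicit enough to follow a speed which changes in time, as long as its zeros stay fixed. This is exactly what happens along a smooth solution of
\be\label{eq:claw}
y_t=f(y)_x .
\ee
Indeed, $a:=f'(y)$ satisfies $a_t=a_xa$, so that
\be\label{eq:m}
a(x,t)=m(x,t)\,a(x,0),\qquad m(x,t):=\exp\int_0^ta_x(x,t')\,\mathrm dt'>0 .
\ee
In particular, each end keeps its type. Let $I_N$ denote interpolation at the nodes. The collocation method takes $u(\cdot,0)=I_Ny(\cdot,0)$, sets $u=y$ at the inflow ends, and imposes
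\be\label{eq:nonlinear}
u_t(x_j,t)=\big(I_Nf(u)\big)_x(x_j,t)\qquad\text{at all other nodes}.
\ee

\begin{theorem}[{\bf Spectral convergence without de-aliasing}]\label{thm:nonlinear}
Let $f\in C^\infty(\mathbb R)$, let $y\in C^\infty([-1,1]\times[0,t_*])$ solve \eqref{eq:claw}, and assume \eqref{eq:inflow}. Then for large $N$ the solution of \eqref{eq:nonlinear} exists on $[0,t_*]$, and for every $r>0$,
\[
\max_{0\leq t\leq t_*}\ \max_j|u(x_j,t)-y(x_j,t)|\leq K_rN^{-r}.
\]
\end{theorem}

\begin{proof}
\emph{Linear stability.} Construct $W$ and $h_j$ for the speed $a(\cdot,0)$. By \eqref{eq:m}, the conclusions of lemma \ref{lem:weight} hold for $a(\cdot,t)$, uniformly in $t\leq t_*$, with the same $W$ and with the weights $h_j/m(x_j,t)$. Let $\calH_\eps(t)$ be the corresponding form. It depends on $t$ through the factors $m(x_j,t)^{\pm1}$ and through $b$; see \eqref{eq:Sg}, \eqref{eq:S0} and \eqref{eq:T0}. The time derivatives of $b$, $g_1$ and $\widetilde k$ obey the same upper bounds as these functions. Hence, for fixed $\bv$ and by \eqref{eq:Hlower},
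\[
|\partial_t\calH_\eps|\leq K\big(E_*+\eps T+|\bv|^2\big)\leq K\calH_\eps+K|\bv|^2,
\]
with constants independent of $\eps$. Fix $\eps$ so small that the last term is absorbed by $-c_1\eps^{-1}|\bv|_*^2$ in \eqref{eq:H}. Then $\ddt\calH_\eps\leq K\calH_\eps$ along the solutions of $\dot\bv=\LN(t)\bv$. The two-sided bound in \eqref{eq:symmetrizer} holds at each frozen time, so the solution operator of this system has norm at most $KN^q$ on $[0,t_*]$.

\emph{The nonlinear error.} We follow the principle of Strang \cite{Str1964} that high accuracy absorbs the nonlinear terms. The ratio $\max_j|\ell'(x_j)|/\min_j|\ell'(x_j)|$ is bounded by a power of $N$, by \cite[(4.1.1) and (8.9.2)]{Sze1975}. Thus the solution operator and $\bbD$ are also bounded by powers of $N$ in the maximum norm of nodal values. Approximating $f(y)$ in $C^1$ by polynomials, we see that the truncation error
\[
\tau_N:=\max_{j,t}\big|\big(I_Nf(y)-f(y)\big)_x(x_j,t)\big|
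\]
is smaller than any power of $1/N$.

Let $\mathbf e$ be the coordinate vector of $u-I_Ny$, and let $\mathcal E(t)$ be the largest nodal error up to time $t$. As long as $\mathcal E\leq1$, we have
\[
\dot{\mathbf e}=\mathring\bbD A(t)\mathbf e+\mathbf r,\qquad\mathbf e(0)=0,
\]
where the nodal values of $\mathbf r$ are bounded by $KN^k(\mathcal E^2+\tau_N)$ for some fixed $k$. The vector $\bv:=\int_0^tA\mathbf e$ satisfies
\[
\mathbf e=\mathring\bbD\bv+\int_0^t\mathbf r,\qquad\dot\bv=\LN(t)\bv+A(t)\int_0^t\mathbf r .
\]
By Duhamel's formula, $\mathcal E\leq KN^{k'}(\mathcal E^2+\tau_N)$ for some fixed $k'$. Since $\mathcal E$ is continuous and $\mathcal E(0)=0$, it follows for large $N$ that $\mathcal E\leq2KN^{k'}\tau_N$ as long as the solution exists. Hence the solution exists up to $t_*$ and satisfies this bound.
\end{proof}

\appendix
\section{The large eigenvalues}

We prove lemma \ref{lem:spectrum}. We regard $\LN=A\mathring\bbD$ as a matrix on all of $\mathbb C^{N+1}$, which adds only zero eigenvalues. For a matrix $X$ with eigenvalues $\lambda_k$, the Carleman determinant is $\det_2(\bbI-X):=\prod_k(1-\lambda_k)e^{\lambda_k}$. On sets where $\|X\|_{\rm F}$ is bounded, it is bounded and Lipschitz continuous in the Frobenius norm, uniformly in the dimension \cite[Theorem 9.2]{Sim2005}. Carleman's inequality \cite[XI.6.27]{DS1963} states that
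\be\label{eq:carleman}
\big\|{\det}_2(\bbI-X)\,(\bbI-X)^{-1}\big\|\leq\exp\big(\tfrac12+\tfrac12\|X\|_{\rm F}^2\big).
\ee

\smallskip\noindent
\emph{Separation of the two ends.} Let $X_-$ and $X_+$ be the diagonal blocks of $N^{-2}\bbD$ for the indices $j\leq N/2$ and $j>N/2$. Let $\mathring X_\pm$ be the same blocks with the row of the end node replaced by zeros. For $j\leq N/2<k$, \eqref{eq:spacing} gives $|x_j-x_k|\geq c|j-k|/N$, so the off-diagonal blocks of $N^{-2}\bbD$ have Frobenius norm $\calO(N^{-1/2})$. In the block of the end $\xi$ we have $|a_j-a(\xi)|\leq Kn_j^2N^{-2}$. Together with \eqref{eq:rows}, this gives
\be\label{eq:blocks}
N^{-2}\LN=a(-1)X_-\oplus a(1)X_++\calO(N^{-1/2})
\ee
in the Frobenius norm, where $X_\pm$ is replaced by $\mathring X_\pm$ at an inflow end.

By Montel's theorem, every sequence of $N$'s has a subsequence along which $\det_2(\bbI-\mu X_\pm)$ and $\det_2(\bbI-\mu\mathring X_\pm)$ converge locally uniformly. The limits $f_\pm(\mu)$ and $\mathring f_\pm(\mu)$ are entire and equal $1$ at $\mu=0$. Since $\bbD$ is nilpotent, $f_-f_+\equiv1$. Thus $f_-$ and $f_+$ have no zeros.

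\smallskip\noindent
\emph{Constant speed.} Let $a\equiv1$ and $R(x):=(1+x)J(x)$. An eigenpolynomial with eigenvalue $\lambda\neq0$ satisfies $u(1)=0$, and $\lambda u-u'$ is a nonzero multiple of $R$. Hence $u$ is a multiple of $\sum_k\lambda^{-k}R^{(k)}$, and $\lambda=N^2/\mu$ is an eigenvalue if and only if
\be\label{eq:char}
\sum_{k\geq0}\frac{R^{(k)}(1)}{R(1)}\Big(\frac\mu{N^2}\Big)^k=0 .
\ee
We have $R^{(k)}(1)=2J^{(k)}(1)+kJ^{(k-1)}(1)$, and \eqref{eq:jacobi} gives
\[
\frac{J^{(k)}(1)}{J(1)}=\prod_{i=0}^{k-1}\frac{(N-1-i)(N+\alpha+\beta+2+i)}{2(\alpha+2+i)} .
\]
By dominated convergence, the left side of \eqref{eq:char} tends locally uniformly to
\[
\sum_{k\geq0}\frac{\Gamma(\alpha+2)}{\Gamma(\alpha+2+k)}\Big(\frac\mu2\Big)^k=(\alpha+1)e^{\mu/2}M_\alpha(\mu/2).
\]
On the other hand, by \eqref{eq:blocks}, $\det_2(\bbI-\mu N^{-2}\LN)$ tends to $f_-\mathring f_+$. Hurwitz's theorem shows that $\mathring f_+(\mu)$ has the same zeros as $M_\alpha(\mu/2)$. By reflection, $\mathring f_-(-\mu)$ has the same zeros as $M_\beta(\mu/2)$.

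\smallskip\noindent
\emph{Variable speed.} By \eqref{eq:blocks}, every subsequential limit of $\det_2(\bbI-\mu N^{-2}\LN)$ vanishes exactly at the points $\mu$ with $1/\mu\in\Sigma$. The first assertion of the lemma follows from Hurwitz's theorem. On a compact set which avoids these points, the determinants are bounded away from zero for large $N$. The second assertion then follows from \eqref{eq:carleman}. \qed

\end{document}
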